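\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Manipulation Detection from Quantum Codes\\ by a Local Change of Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
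\maketitle

\begin{abstract}
We show that a good quantum code can detect Pauli errors of every weight with no additional redundancy.
Over a fixed alphabet, random single-qudit unitaries turn any code of length $n$ and distance $\Omega(n)$
into a code on which every Pauli error is detected or harmless, up to error $2^{-\Omega(n)}$.
If the code is pure, the result is a Pauli Manipulation Detection (PMD) code.
Over large alphabets, every $q$-ary quantum MDS code attains in this way the rate--error trade-off of
Ichikawa and Yasunaga, up to $O(\log\log q/\log q)$ in the rate.
Stabilizer MDS codes approach the same trade-off against any fixed family of $\exp(nq^{o(1)})$ quantum channels.
For $[[n,k,d]]$ qubit stabilizer codes that are LDPC, or pure with $k=O(d)$,
one explicit single-qubit gate suffices against Pauli errors and gives error $2^{-\Omega(d)}$.
\end{abstract}

\section{Introduction}

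A quantum code of distance $d$ gives no guarantee against errors on $d$ or more qudits.
Pauli Manipulation Detection (PMD) codes, defined by Bergamaschi~\cite{Ber24}
after the classical algebraic manipulation detection codes~\cite{CDFPW08},
remove this restriction for Pauli errors.
The projector $\Pi$ of such a code satisfies $\|\Pi E\Pi\|\le\epsilon$
for all Pauli operators $E\neq\bbI$, whatever their weight.
Ichikawa and Yasunaga~\cite{IY25} proved that a $q$-ary PMD code of length $n$ and redundancy $\lambda$ has
$\epsilon^2\ge(q^{2n-\lambda}-1)/(q^{2n}-1)\ge q^{-\lambda}/2$.
In terms of the rate $R=1-\lambda/n$, this gives
\begin{equation}\label{eq:IY}
R\le 1-\frac2n\log_q\frac1\epsilon+\frac{\log_q2}{n}.
\end{equation}

Earlier work obtains manipulation detection from an encoding built for that purpose.
The explicit PMD codes of~\cite{Ber24} use purity testing codes~\cite{BCGST02},
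and their redundancy is about twice the lower bound.
They are combined with error correction by concatenation, so the redundancies of the two codes add up.
Globally Haar random codes meet the bound of~\cite{IY25} up to a constant factor in $\epsilon$
when their dimension is not too small; this follows from~\cite[Theorem~1.11]{MTW25}.
Haar random encodings also detect large families of unitaries~\cite{BK23} and of channels~\cite{BKR25}.
Broadbent, Kapshikar, and Rochette~\cite{BKR26} recently gave efficient schemes against circuits of bounded size,
using global unitary designs. Their theorems concern classical messages and rates below $1/2$.

In this work, we show that a separate encoding is unnecessary.
We take an existing code and apply a unitary to each physical qudit.
This preserves the length, the dimension, the distance, and the locality of the checks,
and it adds one layer of gates to the encoder. We prove the following.

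\begin{enumerate}
\item \emph{Every good code works} (Theorem~\ref{thm:all}).
Fix $q$. In a random local basis, every pure code of distance $\Omega(n)$ is a PMD code with $\epsilon=2^{-\Omega(n)}$.
No stabilizer structure is assumed.
Impure codes satisfy the relaxed condition in which a Pauli error may also act as a scalar.
Conversely, exponentially small error forces linear approximate distance,
so the two properties are equivalent up to a local change of basis (Corollary~\ref{cor:equiv}).
For general qubit codes, a distance of order $n/\log n$ is the threshold
for guaranteeing vanishing error (Theorem~\ref{thm:barrier}).

\item \emph{Optimal codes give optimal detection over large alphabets} (Theorem~\ref{thm:large}).
In a random local basis, a pure code of distance $d$ has $\epsilon\le O(\log q)^n\,q^{-(d-1)}$.
Hence every quantum MDS code attains~\eqref{eq:IY} up to $O(\log\log q/\log q)$, while remaining an exact MDS code.
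For pure stabilizer codes the theorem covers any fixed finite family $\calF$ of channels acting on the whole codeword,
with $\log q$ replaced by $\log q+(\log|\calF|)/n$.
This gives polynomial-size encoders for quantum messages, at every rate and with a nearly optimal error exponent,
against families of $2^{\mathrm{poly}(n)}$ attacks (Corollary~\ref{cor:efficient}).

\item \emph{One explicit gate suffices for two classes of qubit stabilizer codes} (Theorem~\ref{thm:explicit}).
Apply the same icosahedral rotation to all qubits.
Every pure $[[n,k,d]]$ stabilizer code with $k=O(d)$ becomes a PMD code with error $2^{-\Omega(d)}$.
Every LDPC stabilizer code satisfies the relaxed condition with error $2^{-\Omega(d)}$, for all $n$ and $k$.
\end{enumerate}

The closest results that we know of concern states.
Hou, Cao, and Yang~\cite{HCY25} showed that random unitaries on two or three parts of a sufficiently entangled
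stabilizer state bring the average fourth moment of its Pauli expectations close to the Haar value;
see also~\cite{Loc26} on global pseudorandomness from local operations.
We need to control all errors and all states of an exponentially large subspace at once,
and in Theorem~\ref{thm:all} the random unitaries have constant size.

Our proof of Theorem~\ref{thm:all} bounds a trace moment by the probability that measurements on many copies
of a state end in an exact tie at each of $d-1$ sites.
This probability decays site by site, as in parallel repetition for separable measurements~\cite{HM13}.
Theorem~\ref{thm:large} uses the iterated noncommutative Khintchine inequality~\cite{HP93,BLNvH24};
the main step is to show that the distance controls every flattening that arises.
Theorem~\ref{thm:explicit} makes quantitative two methods from the study of transversal gates,
namely commutators~\cite{BK13,JKY18} and minimal supports~\cite{Rai99b,ZCC11}.
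We combine the former with repeated squaring in the manner of Gowers~\cite{Gow01}.

\section{Preliminaries}

\subsection{Operators and Norms}

Throughout, $q$ is a prime power, $\calH=(\C^q)^{\otimes n}$,
and $\calH_B$ is the space of the qudits in $B\subseteq[n]$.
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten $p$-norm,
and $\tau$ for the trace divided by the dimension.
The distance of a square matrix from the scalars is the seminorm
\[ \delta(A)=\min_{c\in\C}\|A-c\bbI\|. \]
The set $\bbP_q^n$ of Pauli operators, taken without phases, has $q^{2n}$ elements
and is orthonormal for the inner product $\tau(A^\dagger A')$.
Each tensor factor of a Pauli operator is the identity or a traceless unitary,
and the \emph{weight} is the number of non-identity factors.

A \emph{local basis} is a unitary $U=u_1\otimes\dots\otimes u_n$.
It is \emph{random} if the $u_i$ are independent and Haar distributed.

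\subsection{Quantum Codes and Manipulation Detection}

A code is an isometry $V:\C^K\to\calH$, with projector $\Pi=VV^\dagger$.
Its rate is $k/n$ and its redundancy is $\lambda=n-k$, where $K=q^k$.
For $1\le b\le n$, we call $V$ \emph{$(b,\eta)$-detecting} if
$\delta(V^\dagger OV)\le\eta\|O\|$ for every operator $O$ supported on at most $b$ qudits.
The code has \emph{distance at least $b+1$} if it is $(b,0)$-detecting.
It is \emph{pure} with distance at least $b+1$ if $V^\dagger OV=\tau(O)\bbI$ for all such $O$.
These properties pass from $V$ to $UV$ for every local basis $U$.

For a stabilizer code with stabilizer group $S$, we have $\Pi=\Exp_{h\in S}h$.
For a Pauli operator $E$, the matrix $V^\dagger EV$ is unitary if $E$ commutes with $S$, and is zero otherwise.
A \emph{quantum MDS code} has $k\ge1$, distance $d\ge2$, and $\lambda=2(d-1)$.
Such codes are pure~\cite{Rai99a}.
Stabilizer MDS codes exist for all $3\le n\le q$ and all even $\lambda$ with $0<\lambda<n$~\cite{GBR04}.

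\begin{definition}
A code $V$ is an \emph{$\epsilon$-PMD code} if $\|V^\dagger EV\|\le\epsilon$ for all $E\in\bbP_q^n\setminus\{\bbI\}$.
It is a \emph{relaxed $\epsilon$-PMD code} if $\delta(V^\dagger EV)\le\epsilon$ for all $E\in\bbP_q^n$.
\end{definition}

The first notion is that of~\cite{Ber24,IY25}.
The second allows the decoder to accept when the message is intact.

An \emph{attack} is an isometry $W:\calH\to\calH\otimes\calE$,
where the finite-dimensional register $\calE$ stays with the adversary.
Every channel has such a dilation, and unitary attacks are those with $\calE=\C$.
We put $\tau(W)=q^{-n}\Tr_\calH W$, which is a vector in $\calE$,
and we omit identity operators on $\calE$ from the notation.

\begin{definition}
A code $V$ is \emph{$\epsilon$-secure} against a family $\calF$ of attacks if
$\|V^\dagger WV-\bbI\otimes\tau(W)\|\le\epsilon$ for all $W\in\calF$.
\end{definition}

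Suppose that the decoder projects onto the code space.
The accepted part of the state is then within $\epsilon$ of the original message tensored with a fixed vector,
even if the message is entangled with a reference system.
Security against $\bbP_q^n$ is exactly the PMD property.

\subsection{Gaussian Matrices}

A \emph{Ginibre matrix} is a $q\times q$ matrix of independent standard complex Gaussians.
We use the following form of the noncommutative Khintchine inequality.

\begin{lemma}[\cite{LPP91,Buc01}]\label{lem:nck}
Let $A_1,\dots,A_r$ be matrices of the same size, let $g_1,\dots,g_r$ be independent standard complex Gaussians,
and let $p\ge2$ be even. Then
\[ \Exp\Bigl\|\sum_jg_jA_j\Bigr\|_p^p\le p^{p/2}
\Bigl(\Bigl\|\sum_j\ket j\otimes A_j\Bigr\|_p^p+\Bigl\|\sum_j\bra j\otimes A_j\Bigr\|_p^p\Bigr). \]
\end{lemma}

The next lemma combines two standard devices, comparison by polar decomposition~\cite{MP81} and Gaussian decoupling.

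\begin{lemma}\label{lem:compare}
Let $\calQ(G,H)=\sum_jL_j(G^\dagger Y_jH)$, where the $Y_j$ are traceless $q\times q$ matrices
and the $L_j$ are linear maps into a finite-dimensional normed space.
Let $u$ be Haar distributed and let $G,H$ be independent Ginibre matrices. For $p\ge1$,
\[ \Exp\|\calQ(u,u)\|^p\le(6/q)^p\,\Exp\|\calQ(G,H)\|^p. \]
\end{lemma}
\begin{proof}
Write $G=Pu$, where $P=(GG^\dagger)^{1/2}$ is independent of the Haar unitary $u$.
The map $Y\mapsto\Exp[PYP]$ commutes with unitary conjugation.
It therefore multiplies traceless matrices by a scalar $\kappa$, and it sends $\bbI$ to $q\bbI$.
Taking the trace of this map and using H\"older's inequality,
\[ (q^2-1)\kappa+q=\Exp(\Tr P)^2\ge\frac{(\Exp\Tr P^2)^3}{\Exp\Tr P^4}=\frac{q^6}{2q^3}. \]
Hence $\kappa\ge q/3$. Since $\Exp[\calQ(G,G)\mid u]=\kappa\calQ(u,u)$, Jensen's inequality gives
$\Exp\|\calQ(u,u)\|^p\le(3/q)^p\Exp\|\calQ(G,G)\|^p$.
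As $\Exp\calQ(H,H)=0$, we also have $\Exp\|\calQ(G,G)\|^p\le\Exp\|\calQ(G,G)-\calQ(H,H)\|^p$.
The last difference equals $\calQ(G_+,G_-)+\calQ(G_-,G_+)$,
where $G_\pm=(G\pm H)/\sqrt2$ are independent Ginibre matrices.
The triangle inequality completes the proof.
\end{proof}

\section{PMD Codes from Arbitrary Quantum Codes}

\begin{theorem}\label{thm:all}
Let $V$ be a $(b,\eta)$-detecting code of length $n$, and let $\epsilon=\exp(-b\,q^{-32n/b})$.
With probability at least $1-q^{-n}$, a random local basis $U$ satisfies
\[ \|V^\dagger U^\dagger EUV\|\le(1+2q^{2b}\eta)\,\epsilon \]
for all Pauli operators $E$ of weight greater than $b$.
In particular, if $V$ has distance at least $b+1$, then with this probability $UV$ is a relaxed $\epsilon$-PMD code,
and it is an $\epsilon$-PMD code if $V$ is pure.
\end{theorem}

We first separate a set of $b$ qudits from the message.

\begin{lemma}\label{lem:factor}
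Let $V$ be $(b,\eta)$-detecting, let $|B|=b$, and let $B'$ be a copy of $B$.
There are a unit vector $\ket\phi\in\calH_B\otimes\calH_{B'}$
and an operator $J:\calH_{B'}\otimes\C^K\to\calH_{[n]\setminus B}$ such that
$V=(\bbI_B\otimes J)(\ket\phi\otimes\bbI)$ and $\|J\|^2\le1+2q^{2b}\eta$.
\end{lemma}
\begin{proof}
Write $V=\sum_a\ket a_B\otimes V_a$ and put $Y=\sum_a\bra a\otimes V_a$.
The $(a,a')$ block of $Y^\dagger Y$ is $V^\dagger(\ket a\bra{a'})_BV$.
It is within $2\eta$ of $\gamma_{aa'}\bbI$, where $\gamma_{aa'}$ is its normalized trace,
and $\gamma$ is a density matrix. Therefore
\[ Y^\dagger Y\le(\gamma+2q^b\eta\bbI)\otimes\bbI=(1+2q^{2b}\eta)\,\rho\otimes\bbI \]
for a density matrix $\rho$.
It follows that $Y=J(\rho^{1/2}\otimes\bbI)$ for some $J$ with the required norm.
Take $\ket\phi=\sum_a\ket a\otimes\rho^{1/2}\ket a$.
\end{proof}

The next lemma is the core of the proof.
The factor gained per qudit tends to zero with $t$, however the qudits are entangled,
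while the dimension $K$ is paid only once.

\begin{lemma}\label{lem:moment}
Let $\ket\phi\in\calH_B\otimes\calH_{B'}$ be a unit vector with $|B|=b$,
and let $M$ act on $\calH_{B'}\otimes\C^K$ with $\|M\|\le1$.
For $i\in B$, let $E_i$ be a traceless unitary and let $g_i=u_i^\dagger E_iu_i$, with independent Haar unitaries $u_i$.
Put $g=\bigotimes_ig_i$ and $A=(\bra\phi\otimes\bbI)(g\otimes M)(\ket\phi\otimes\bbI)$.
For every integer $t\ge1$,
\[ \Exp\Tr\bigl[(A^\dagger A)^t\bigr]\le K\,\theta^{\,b},\qquad\text{where }\theta=(40q^2/t)^{1/4}. \]
\end{lemma}
\begin{proof}
\emph{Step 1: copies.}
Let $\ket\Phi=\ket\phi^{\otimes2t}$, and let $M_j$ be $M$ acting on the $j$th copy of $B'$ and on $\C^K$. Then
\begin{equation}\label{eq:copies}
\Tr\bigl[(A^\dagger A)^t\bigr]=\bra\Phi(g^\dagger\otimes g)^{\otimes t}\otimes N\ket\Phi,\qquad
N=\Tr_{\C^K}\bigl(M_1^\dagger M_2\cdots M_{2t-1}^\dagger M_{2t}\bigr).
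\end{equation}
The operator $N$ acts only on the copies of $B'$, and $\|N\|\le K$.

\emph{Step 2: averaging over a circle.}
Choose a unit vector $\ket{e_i}$ with $\bra{e_i}E_i\ket{e_i}=0$,
such as the uniform superposition of an eigenbasis of $E_i$.
Put $D_i=\ket{e_i}\bra{e_i}$.
The projectors $D_i$ and $E_i^\dagger D_iE_i$ have orthogonal ranges.
Hence replacing $u_i$ by $e^{\ii s_iD_i}u_i$ replaces $g_i$ by
\[ g_i\,e^{\ii s_iZ_i},\qquad Z_i=u_i^\dagger(D_i-E_i^\dagger D_iE_i)u_i. \]
The operator $Z_i$ has simple eigenvalues $1$ and $-1$, and any other eigenvalue is $0$.
The replacement preserves the Haar measure, so we may average~\eqref{eq:copies}
over independent uniform $s_i\in[0,2\pi]$.
This turns $(g^\dagger\otimes g)^{\otimes t}$ into $FPF'$.
Here $F$ applies $g$ to the even copies, $F'$ applies $g^\dagger$ to the odd copies,
and $P$ projects onto the common kernel of the operators $\sum_{j=1}^{2t}(-1)^jZ_{i,j}$ for $i\in B$,
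where $Z_{i,j}$ is $Z_i$ on copy $j$.
Since $N$ commutes with $F$, $F'$, and $P$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ties}
\Exp\Tr\bigl[(A^\dagger A)^t\bigr]\le
K\,\bigl(\Exp\|PF^\dagger\Phi\|^2\bigr)^{1/2}\bigl(\Exp\|PF'\Phi\|^2\bigr)^{1/2}.
\end{equation}

Each expectation on the right is the success probability of an experiment of the following form.
On qudit $i$ of copy $j$, measure $u_i^\dagger O_{ij}u_i$,
where $O_{ij}$ is a fixed observable with the same spectrum as $Z_i$.
The experiment succeeds if, for every $i\in B$, the $2t$ outcomes at site $i$ sum to zero.

\emph{Step 3: ties are unlikely.}
Process the sites in order, and sample $u_i$ on reaching site $i$.
Condition on the earlier unitaries and outcomes.
The state is still a product over the $2t$ copies.
So, given $u_i$, the outcomes $\xi_1,\dots,\xi_{2t}$ at site $i$ are independent.
Let $x_j=\Pr[\xi_j=1\mid u_i]$ and $y_j=\Pr[\xi_j=-1\mid u_i]$.
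If $\xi_j'$ is an independent copy of $\xi_j$, then, given $u_i$,
\[ |\Exp e^{\ii s\xi_j}|^2=\Exp\cos\bigl(s(\xi_j-\xi_j')\bigr)\le1-4x_jy_j\sin^2s. \]
Let $s$ be uniform on $[0,2\pi]$. Fourier inversion, convexity, and $e^{-z}\le z^{-1/4}$ give
\[ \Pr\Bigl[\sum_j\xi_j=0\Bigm|u_i\Bigr]\le\Exp_s\exp\Bigl(-2\sin^2s\sum_jx_jy_j\Bigr)
\le\frac1{2t}\sum_j\Exp_s\,(4t\,x_jy_j\sin^2s)^{-1/4}. \]
We have $\Exp_s|\sin s|^{-1/2}\le2$.
Each $x_j$ or $y_j$ is the expectation of a fixed density matrix in a uniformly random unit vector.
By convexity, the mean of its inverse square root is largest when the density matrix is pure.
In that case the variable has the distribution $\mathrm{Beta}(1,q-1)$, and the mean is
$\sqrt\pi\,\Gamma(q)/\Gamma(q-\frac12)\le\sqrt{\pi q}$.
Thus $\Exp(x_jy_j)^{-1/4}\le\sqrt{\pi q}$ by the Cauchy--Schwarz inequality.
The conditional probability of a tie at site $i$ is at most $2\sqrt{\pi q}\,(4t)^{-1/4}\le\theta$.
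Both expectations in~\eqref{eq:ties} are therefore at most $\theta^b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Put $z=1+2q^{2b}\eta$ and $t=\lceil40e^4q^{2+16n/b}\rceil$.
Then $\theta^b\le e^{-b}q^{-4n}$ and $2t\le q^{32n/b}$.
Fix $E$ of weight greater than $b$ and a set $B$ of $b$ qudits in its support.
Condition on the $u_i$ with $i\notin B$.
By Lemma~\ref{lem:factor}, the matrix $z^{-1}V^\dagger U^\dagger EUV$ is the matrix $A$ of Lemma~\ref{lem:moment} with
\[ M=z^{-1}J^\dagger\Bigl(\bigotimes_{i\notin B}u_i^\dagger E_iu_i\Bigr)J. \]
Markov's inequality gives $\Pr[\|A\|>e^{-b/(2t)}]\le e^bK\theta^b\le q^{-3n}$.
A union bound over the $q^{2n}$ Pauli operators proves the first statement.
Errors of weight at most $b$ are covered by the distance, or the purity, of $UV$.
\end{proof}

The converse direction is elementary.

\begin{lemma}\label{lem:converse}
If $UV$ is a relaxed $\epsilon$-PMD code for some local basis $U$,
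then $V$ is $(b,q^b\epsilon)$-detecting for every $b$.
In particular, $\epsilon\ge q^{-d}$ if $V$ is a stabilizer code with $K>1$ and distance exactly $d$.
\end{lemma}
\begin{proof}
If $O$ is supported on $b$ qudits, the absolute values of the $q^{2b}$ Pauli coefficients of $UOU^\dagger$
sum to at most $q^b\|O\|$. This proves the first statement.
For the second, let $O$ be a nontrivial logical Pauli operator of weight $d$.
Then $V^\dagger OV$ is a traceless unitary, so $\delta(V^\dagger OV)=1$.
\end{proof}

\begin{corollary}\label{cor:equiv}
Fix $q$. For a sequence of codes $V$ of growing length $n$, the following are equivalent.
\begin{enumerate}
\item[(a)] $V$ is $(\Omega(n),2^{-\Omega(n)})$-detecting.
\item[(b)] For a random local basis $U$, the code $UV$ is a relaxed $2^{-\Omega(n)}$-PMD code
with probability at least $1-q^{-n}$.
\item[(c)] For some local basis $U$, the code $UV$ is a relaxed $2^{-\Omega(n)}$-PMD code.
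\end{enumerate}
\end{corollary}
\begin{proof}
Assume (a), and decrease $b=\Omega(n)$ so that $2q^{2b}\eta\le1$.
Theorem~\ref{thm:all} gives (b), which implies (c).
Lemma~\ref{lem:converse}, with $b$ a small multiple of $n$, shows that (c) implies (a).
\end{proof}

The exponent in Theorem~\ref{thm:all} decays exponentially in $n/b$.
For general qubit codes, this dependence is necessary.
The example below stores a reference frame inside the code, as is done for covariant codes~\cite{HNPS21}.

\begin{theorem}\label{thm:barrier}
There are constants $c,C>0$ with the following property.
Let $d\ge2$, $n\ge Cd$, and $\xi=2^{-cn/d}$.
There is a pure qubit code $V$ of length $n$ and distance at least $d$ such that, for every local basis $U$,
\[ \max_{E\in\bbP_2^n}\delta(V^\dagger U^\dagger EUV)\ge(1-\xi)e^{-\xi d}. \]
\end{theorem}
\begin{proof}
The quantum Gilbert--Varshamov bound~\cite{CRSS97} gives pure $[[m,k]]$ stabilizer codes of distance at least $d$
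whenever $m\ge20d$ and $k\le m/2$.
Put $w=20d$ and $k_1=\lfloor(n-w)/2\rfloor$,
and let $V_0$ and $V_1$ be such codes with parameters $[[w,1]]$ and $[[n-w,k_1]]$.
Let $\eta=\xi^2$. The group $\mathrm U(2)$ has an $(\eta/2)$-net of size $O(\eta^{-4})$.
If $c$ is small and $C$ is large, we can thus list all $w$-fold tensor products of net elements,
with repetitions, as $v^{(j)}$ for $j\in[2^{k_1}]$. Define
\[ V(\ket\psi\otimes\ket j)=v^{(j)}V_0\ket\psi\otimes V_1\ket j. \]
Let $E_0\otimes E_1\neq\bbI$ be a Pauli operator of weight less than $d$.
If $E_1\ne\bbI$, then $V^\dagger(E_0\otimes E_1)V=0$ by the purity of $V_1$.
Otherwise this matrix is block diagonal in $j$, and each block vanishes by the purity of $v^{(j)}V_0$.
So $V$ is pure with distance at least $d$.

Given $U$, choose $j$ such that $g_i=u_iv_i^{(j)}$ is within $\eta/2$ of $\bbI$ for all $i\le w$.
Let $L$ be a nontrivial logical Pauli operator of $V_0$, and let $\bar L=V_0^\dagger LV_0$.
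The commutator $L_i^\dagger g_i^\dagger L_ig_i$ lies in $\mathrm{SU}(2)$ and is within $\eta$ of $\bbI$.
It therefore equals $c_i\bbI+N_i$, where $1-\eta^2/2\le c_i\le1$, $\Tr N_i=0$, and $\|N_i\|\le\eta$.
For $E=L\otimes\bbI$, the $j$th diagonal block of $V^\dagger U^\dagger EUV$ is
\[ \bar L\,V_0^\dagger\bigotimes_{i\le w}(c_i\bbI+N_i)\,V_0. \]
Terms with between $1$ and $d-1$ factors $N_i$ vanish.
Terms with at least $d$ such factors have total norm at most $2^w\eta^d$.
Since $\delta(\bar L)=1$, we obtain
\[ \delta(V^\dagger U^\dagger EUV)\ge e^{-20d\eta^2}-(2^{20}\eta)^d\ge(1-\xi)e^{-\xi d} \]
for sufficiently small $\xi$, where we used $d\ge2$. Increasing $C$ makes $\xi$ small enough.
\end{proof}

Thus every qubit code of distance greater than $1+64n/\log_2n$ has a local basis with relaxed error $o(1)$,
while some codes of distance $\Omega(n/\log n)$ have error $1-o(1)$ in all local bases.

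\section{The Optimal Trade-off over Large Alphabets}

For large $q$, a random local basis approaches the limit $q^{-d}$ of Lemma~\ref{lem:converse}.
Moreover, the attacks need not respect the tensor product structure.

\begin{theorem}\label{thm:large}
There is an absolute constant $C$ with the following property.
Let $V$ be a pure code of length $n$ and distance at least $b+1$, and let $\calF$ be a finite nonempty family of attacks.
Assume that $V$ is a stabilizer code, or that all attacks in $\calF$ are unitary.
For a random local basis $U$, with probability at least $1-q^{-n}$,
the code $UV$ is $\epsilon$-secure against $\calF$ for
\[ \epsilon=(C\Lambda)^n\,q^{-b},\qquad\text{where }\Lambda=\ln q+\frac{\ln|\calF|}{n}. \]
\end{theorem}
\begin{proof}
Fix $W\in\calF$, and let $p$ be the least even integer with $p\ge\Lambda$. Then $p\le4\Lambda$.

\emph{Step 1: decomposition by support.}
Let $\mathcal D_i(W)=\bbI_i\otimes q^{-1}\Tr_iW$.
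This map is an average of unitary conjugations, so it does not increase the operator norm.
We have $W=\sum_{T\subseteq[n]}W_T$, where
\[ W_T=\prod_{i\in T}(\mathrm{id}-\mathcal D_i)\prod_{i\notin T}\mathcal D_i\,(W). \]
The term $W_T$ is supported on $T$, its partial trace over each qudit of $T$ is zero, and $\|W_T\|\le2^{|T|}$.
Put $A_T=V^\dagger U^\dagger W_TUV$.
Then $A_\emptyset=\bbI\otimes\tau(W)$, and $A_T=0$ for $1\le|T|\le b$ by purity.
From now on, fix $T$ of size $w>b$.

\emph{Step 2: reduction to flattenings.}
Write $V=\sum_a\ket a_T\otimes V_a$ and $W_T=\sum_{\alpha,\beta}\ket\alpha\bra\beta_T\otimes W_{\alpha\beta}$,
where $W_{\alpha\beta}\in\calE$.
Applying Lemma~\ref{lem:compare} to each qudit of $T$ in turn gives
$\Exp\|A_T\|_p^p\le(6/q)^{wp}\,\Exp\|\tilde A\|_p^p$, where
\[ \tilde A=\sum_{\alpha,a,\beta,c}\ \prod_{i\in T}\overline{G_i(\alpha_i,a_i)}\,H_i(\beta_i,c_i)\;
V_a^\dagger V_c\otimes W_{\alpha\beta} \]
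and all $G_i,H_i$ are independent Ginibre matrices.
Now apply Lemma~\ref{lem:nck} to each of these $2w$ matrices in turn.
Each application turns an index pair $(\alpha_i,a_i)$ or $(\beta_i,c_i)$ into a row index or a column index.
Let $X\subseteq T$ be the set of $i$ for which $(\alpha_i,a_i)$ becomes a column index.
Let $Y\subseteq T$ be the set of $i$ for which $(\beta_i,c_i)$ becomes a row index. We obtain
\begin{equation}\label{eq:flat}
\Exp\|\tilde A\|_p^p\le p^{wp}\sum_{X,Y\subseteq T}\|\Gamma^{X,Y}\otimes W^{X,Y}\|_p^p .
\end{equation}
Here $\Gamma^{X,Y}$ has entries $\bra mV_a^\dagger V_c\ket{m'}$,
with rows $(m,a_{T\setminus X},c_Y)$ and columns $(m',a_X,c_{T\setminus Y})$.
The matrix $W^{X,Y}$ has entries $\langle e|W_{\alpha\beta}\rangle$, for $e$ in a basis of $\calE$,
with rows $(e,\alpha_{T\setminus X},\beta_Y)$ and columns $(\alpha_X,\beta_{T\setminus Y})$.

\emph{Step 3: bounding the flattenings.} We claim that
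\begin{equation}\label{eq:claim}
\|\Gamma^{X,Y}\|\,\|W^{X,Y}\|\le2^wq^{w-b}.
\end{equation}
Put $z=|T\setminus X|$, $z'=|T\setminus Y|$, and $s=z+z'$.
Moving one $q$-valued index between the rows and the columns multiplies the operator norm by at most $\sqrt q$,
and it preserves the Frobenius norm.
Since $W^{\emptyset,\emptyset}$ is $W_T$ viewed as an operator on $\calH_T$,
\begin{equation}\label{eq:W}
\|W^{X,Y}\|\le2^w\min\{q^{w-s/2},\,q^{w/2}\}.
\end{equation}

Let $V^X$ be obtained from $V$ by moving the qudits of $T\setminus X$ from the rows to the columns.
If $z\le b$, purity gives $(V^X)^\dagger V^X=q^{-z}\bbI$.
If $z>b$, moving $z-b$ further indices gives $\|V^X\|^2\le q^{z-2b}$.
In both cases $\|V^X\|^2\le q^{|z-b|-b}$.
Up to the order of tensor factors, $\Gamma^{X,Y}=((V^X)^\dagger\otimes\bbI_Y)(\bbI_X\otimes V^Y)$. Hence
\begin{equation}\label{eq:Gamma}
\|\Gamma^{X,Y}\|\le q^{(|z-b|+|z'-b|)/2-b}.
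\end{equation}
If $\max\{z,z'\}\ge b$, then $|z-b|+|z'-b|\le s$, and the first bound in~\eqref{eq:W} gives~\eqref{eq:claim}.
Otherwise~\eqref{eq:Gamma} reads $\|\Gamma^{X,Y}\|\le q^{-s/2}$,
and the second bound in~\eqref{eq:W} gives~\eqref{eq:claim} if $s\ge2b-w$.

It remains to treat the case $z,z'<b$ and $s<2b-w$.
If $W$ is unitary, then $W^{T,T}$ is the transpose of $W^{\emptyset,\emptyset}$.
So $\|W^{X,Y}\|\le2^wq^{s/2}$, and the left-hand side of~\eqref{eq:claim} is at most $2^w$.
If $V$ is a stabilizer code, expand
\[ V_a^\dagger V_c=q^{-w}\sum_E\overline{\bra aE\ket c}\;V^\dagger EV \]
over the Pauli operators $E$ on $T$. Only those commuting with the stabilizer contribute.
By purity, two of these that agree outside a fixed set of $b$ qudits are equal,
so there are at most $q^{2(w-b)}$ of them.
The flattening of the product operator $\bar E$ has norm $q^{|X\triangle Y|/2}\le q^{s/2}$,
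because a qudit contributes $\sqrt q$ if its two indices lie on the same side and $1$ otherwise.
Thus $\|\Gamma^{X,Y}\|\le q^{w-2b+s/2}\le q^{w/2-b}$,
and the second bound in~\eqref{eq:W} completes the proof of~\eqref{eq:claim}.

\emph{Step 4: union bound.}
The sum in~\eqref{eq:flat} has at most $4^n$ terms, each with at most $Kq^{4w}\le q^{5n}$ columns.
Hence $(\Exp\|A_T\|^p)^{1/p}\le(12p)^w(4q^5)^{n/p}q^{-b}$.
We have $(4q^5)^{1/p}\le2e^5$, so summing over $T$ gives
\[ \bigl(\Exp\|V^\dagger U^\dagger WUV-\bbI\otimes\tau(W)\|^p\bigr)^{1/p}\le\bigl(2e^5(1+12p)\bigr)^nq^{-b}. \]
The norm exceeds $e^n$ times this bound with probability at most $e^{-np}\le q^{-n}/|\calF|$.
A union bound over $\calF$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:mds}
Let $V$ be a $q$-ary quantum MDS code of length $n$ and rate $R$.
For a random local basis $U$, with probability at least $1-q^{-n}$, the code $UV$ is an $\epsilon$-PMD code, where
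\[ R=1-\frac2n\log_q\frac1\epsilon-2\log_q(3C\ln q). \]
If $V$ is a stabilizer code, the same holds for security against any fixed finite family $\calF$,
with $2\log_q(C\Lambda)$ as the last term.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:large} with $b=(1-R)n/2$. For $\calF=\bbP_q^n$ we have $\Lambda=3\ln q$.
\end{proof}

For Pauli errors, the gap to~\eqref{eq:IY} is $O(\log\log q/\log q)$.
For fixed $R<1$ and $q\to\infty$, the redundancy is thus $(2+o(1))\log_q(1/\epsilon)$,
and the same $\lambda$ qudits also correct $\lambda/2$ erasures exactly.
The gap still tends to zero when $|\calF|\le\exp(nq^{o(1)})$.
Grouping qubits into qudits gives efficient codes.

\begin{corollary}\label{cor:efficient}
Fix $c\ge1$ and $R,\gamma\in(0,1)$.
Let $n$ be sufficiently large, $m=\lceil(4c/\gamma)\log_2n\rceil$, and $N=mn$.
There is a random code on $N$ qubits, of rate at least $R$,
whose encoder and decoder use $\mathrm{poly}(N)$ two-qubit gates, with the following property.
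For every family of at most $2^{N^c}$ attacks,
it is $2^{-((1-R)/2-\gamma)N}$-secure with probability at least $1-2^{-N}$.
\end{corollary}
\begin{proof}
Take a stabilizer MDS code with $q=2^m\ge n$ and $b=\lfloor(1-R)n/2\rfloor$, in a random local basis.
For large $n$ we have $C\Lambda\le n^{2c}$, so $(C\Lambda)^n\le2^{\gamma N/2}$.
Also $q^{-b}\le2^{m-(1-R)N/2}$ and $m\le\gamma N/2$.
The encoder is a Clifford circuit followed by $n$ unitaries of dimension $q=\mathrm{poly}(n)$,
each of which is a product of $\mathrm{poly}(q)$ two-qubit gates.
The decoder inverts this circuit and checks the ancillas.
\end{proof}

By~\eqref{eq:IY}, the exponent $(1-R)/2$ cannot be improved for any family containing the Pauli operators.

\section{An Explicit Basis for Stabilizer Codes}

In this section $q=2$. Let $\varphi=(1+\sqrt5)/2$, let $\sigma_x,\sigma_y$ be the usual Pauli matrices, and put
\[ u_0=\tfrac12\bigl(\varphi\,\bbI+\ii\varphi^{-1}\sigma_x+\ii\,\sigma_y\bigr). \]
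A stabilizer code is \emph{$\ell$-LDPC} if its stabilizer has generators of weight at most $\ell$,
with each qubit in the support of at most $\ell$ of them.

\begin{theorem}\label{thm:explicit}
Let $V$ be an $[[n,k]]$ qubit stabilizer code of distance at least $d\ge2$.
\begin{enumerate}
\item[(a)] If $V$ is pure with distance at least $d$, then $u_0^{\otimes n}V$ is an $\epsilon$-PMD code with
$\epsilon=C\exp\bigl(-c\,d^4/(k+d)^3\bigr)$, where $c,C>0$ are absolute constants.
\item[(b)] If $V$ is $\ell$-LDPC and $d>\ell$, then $u_0^{\otimes n}V$ is a relaxed $\epsilon$-PMD code with
$\epsilon=\exp\bigl(-d/(20\ell^6)\bigr)$.
\end{enumerate}
\end{theorem}

We begin with the properties of $u_0$.
Modulo phases, $u_0$ and the Pauli matrices lie in a copy of the icosahedral rotation group $A_5$,
as one sees from the quaternion coordinates of the binary icosahedral group.
The three non-identity Pauli matrices are the double transpositions fixing one point, say $5$.
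Call a unitary \emph{oblique} if its class lies in this group and moves the point $5$.
The gate $u_0$ has order five modulo phases, so it is oblique.

If $g$ is oblique and $\sigma\neq\bbI$ is a Pauli matrix, then $g^\dagger\sigma g$ fixes only $g^{-1}(5)$,
and hence is oblique.
The product of an oblique unitary and a Pauli matrix is also oblique.
Every non-identity rotation in the group has angle at least $2\pi/5$.
Therefore all Pauli coefficients of an oblique unitary have absolute value at most
\[ \alpha=\cos(\pi/5),\qquad\text{where }\alpha^7<\tfrac14\text{ and }\tfrac{1+\alpha}2<e^{-1/10}. \]

An \emph{oblique product on $T$} is, up to a phase,
a tensor product with oblique factors on $T$ and identities elsewhere.
Conjugation by $u_0^{\otimes n}$ turns a Pauli error into an oblique product on its support.
So it suffices to study $V^\dagger gV$ for oblique products $g$.
For any subgroup $H$ of the stabilizer $S$, we have $\Pi\le\Exp_{h\in H}h$, and $hV=V$ for $h\in H$. Hence
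\begin{equation}\label{eq:square}
\|V^\dagger gV\|^2\le\Bigl\|V^\dagger g^\dagger\Bigl(\Exp_{h\in H}h\Bigr)gV\Bigr\|
\le\Exp_{h\in H}\|V^\dagger(g^\dagger hgh)V\|.
\end{equation}
If $g$ is an oblique product on $T$, then $g^\dagger hgh$ is an oblique product on $T\cap\supp h$.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}(a)]
Put $b=d-1$. Pauli errors of weight at most $b$ are covered by purity.
Below, $c$ and $C$ are absolute constants that may change from line to line.
Let $g$ be an oblique product on $T$, and write $w=|T|$ and $\nu(h)=|T\cap\supp h|$.

\emph{Step 1: small supports.}
Let $f_j$ be the maximum of $\|V^\dagger gV\|$ over all oblique products with $b/2\le w\le b\,(0.79)^{-j}$.
If $b/2\le w\le b$, purity gives $\|V^\dagger gV\|=|\tau(g)|\le\alpha^{b/2}$.

Suppose that $w>b$, and let $h$ be uniform in $S$.
No non-identity Pauli operator on $b$ qubits commutes with $S$.
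By duality, the restriction of $h$ to any $b$ qubits is a uniform Pauli operator.
Hoeffding's inequality, applied to $b$ qubits of $T$, gives $\Pr[\nu(h)<b/2]\le e^{-b/8}$.
For $r=\lfloor b/50\rfloor$ we have $\Exp\binom{\nu(h)}r=(3/4)^r\binom wr$, so
\[ \Pr[\nu(h)\ge0.79w]\le\Bigl(\frac{0.75w}{0.79w-r}\Bigr)^r\le\Bigl(\frac{75}{77}\Bigr)^r. \]
Now apply~\eqref{eq:square} with $H=S$.
For $\zeta=\min\{1,Ce^{-cb}\}$, we get $f_0\le\zeta$ and $f_j^2\le f_{j-1}+\zeta$.
By induction, $f_j\le2\zeta^{2^{-j}}$.
Take the least $j$ with $b\,(0.79)^{-j}\ge8(k+b)$.
Since $0.79^3<1/2$, we have $2^j\le2(8(k+b)/b)^3$. Therefore
\begin{equation}\label{eq:small}
\|V^\dagger gV\|\le C\exp\bigl(-c\,b^4/(k+b)^3\bigr)\qquad\text{if }b/2\le w\le8(k+b).
\end{equation}

\emph{Step 2: arbitrary supports.}
Let $w>b$. For $D\subseteq T$, let $H_D$ be the group of stabilizers acting trivially on $T\setminus D$.
Their restrictions to $T$ form a binary vector space; let $m(D)$ be its dimension.
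We have $m(\emptyset)=0$ and $m(T)\ge2b$, and adding a qubit to $D$ increases $m(D)$ by at most two.
Choose $D$ with $m(D)\in\{2b-1,2b\}$, and let $h$ be uniform in $H_D$.

Some $2b-1$ binary coordinates of the restriction of $h$ to $T$ are independent and uniform.
Count the qubits on which one of these coordinates is nonzero.
This count is at most $\nu(h)$, and it is a sum of at most $2b$ independent indicators with mean at least $\frac38(2b-1)$.
Hence $\Pr[\nu(h)<b/2]\le Ce^{-cb}$.

If $b/2\le\nu(h)\le8(k+b)$, then~\eqref{eq:small} applies to $g^\dagger hgh$.
If $\nu(h)>8(k+b)$, expand $g^\dagger hgh$ in Pauli operators supported on $D$.
Each coefficient has absolute value at most $\alpha^{\nu(h)}$.
At most $2^{m(D)}\le4^b$ stabilizers are supported on $D$,
so at most $4^{k+b}$ Pauli operators on $D$ commute with $S$. Thus
\[ \|V^\dagger(g^\dagger hgh)V\|\le4^{k+b}\alpha^{8(k+b)}\le\alpha^b. \]
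Inserting the three cases into~\eqref{eq:square} with $H=H_D$ proves the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}(b)]
Call a qubit \emph{idle} if it belongs to a pair of qubits that is in one fixed maximally entangled state in all codewords.
The idle qubits factor out of the code.
Let $g$ be an oblique product on $T$.
If $T$ has fewer than $d$ non-idle qubits, then $V^\dagger gV$ is a scalar.
So assume that it has at least $d$.

\emph{Step 1: one check.}
Let $i\in T$ be non-idle. Some generator acts on $i$, because $d\ge2$.
Inside the support of this generator, choose a stabilizer $h^{(i)}$
whose support $\omega_i$ contains $i$ and is minimal under inclusion subject to this condition.
Since $|\omega_i|\le\ell<d$, we have $V^\dagger g^\dagger h^{(i)}gV=\mu_i\bbI$ for a real number $\mu_i$.
We show that $|\mu_i|\le\alpha$.

Let $S_i$ be the group of stabilizers supported in $\omega_i$.
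In the Pauli expansion of $g^\dagger h^{(i)}g$, only elements of $S_i$, up to sign, contribute to $\mu_i$.
Suppose first that the restriction of $S_i$ to qubit $i$ has two elements.
The factor of $g^\dagger h^{(i)}g$ at qubit $i$ is oblique and traceless, so only one of its Pauli components contributes.
Its coefficient has absolute value at most $\alpha$ and the other factors are unitary. Hence $|\mu_i|\le\alpha$.

Suppose instead that this restriction has four elements.
By minimality, an element of $S_i$ that is trivial at some $j\in\omega_i$ is also trivial at $i$.
The kernels of the restrictions to the qubits of $\omega_i$ have index at most four, so they all coincide and are trivial.
Thus $|S_i|=4$, and each restriction is a bijection.
Commutativity excludes $|\omega_i|=1$, and $|\omega_i|=2$ would make $i$ idle.
So $\omega_i$ contains two further qubits.
Bound the coefficient at $i$ by $\alpha$, and apply the Cauchy--Schwarz inequality
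to the unit vectors of Pauli coefficients at those two qubits.
All remaining coefficients have absolute value at most $1$, so again $|\mu_i|\le\alpha$.

\emph{Step 2: independent checks.}
Join two qubits if they share a generator. A ball of radius three in this graph has at most $\ell^6$ vertices.
We can therefore choose a set $D\subseteq T$ of at least $d/\ell^6$ non-idle qubits at pairwise distance at least four.
The sets $\omega_i$ for $i\in D$ are disjoint, and no generator meets two of them.
Hence a product of Pauli operators on these sets commutes with $S$ only if each factor does,
and then each factor is a stabilizer up to a phase.
By linearity, $V^\dagger(\prod_{i\in D}O_i)V=\prod_{i\in D}V^\dagger O_iV$ for all operators $O_i$ on $\omega_i$.
Apply the first inequality of~\eqref{eq:square} to the group generated by the $h^{(i)}$ with $i\in D$. This gives
\[ \|V^\dagger gV\|^2\le\prod_{i\in D}\frac{1+\mu_i}2\le\Bigl(\frac{1+\alpha}2\Bigr)^{d/\ell^6}\le e^{-d/(10\ell^6)}.\qedhere \]
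\end{proof}

Part (b) applies to toric codes and to asymptotically good LDPC codes~\cite{PK22}.
By Lemma~\ref{lem:converse}, no local basis achieves error below $2^{-d}$ when $k\ge1$ and the distance is exactly $d$.
So the exponents in Theorem~\ref{thm:explicit} are optimal up to constant factors
for bounded $\ell$, and for pure codes with $k=O(d)$.

Two questions remain open.
The first is whether one fixed gate gives relaxed error $2^{-\Omega(d)}$ for every qubit stabilizer code,
with no assumption on purity, sparsity, or dimension.
Theorem~\ref{thm:barrier} shows that the analogous statement for general codes is false.
The second is whether the factor $(C\Lambda)^n$ in Theorem~\ref{thm:large}
can be replaced by a constant for MDS codes and Pauli errors.

\end{document}
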